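\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Least Biased Dimension:\\ A Sharp Analysis of Initialization Bias in Spherical $K$-means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On uniform data, one population step of spherical $K$-means moves each of $K$ random templates in $\mathbb{S}^{d-1}$ to the normalized centroid of its Voronoi cell. We ask in which dimension this step does the most to erase the initialization. We determine the mean squared displacement up to universal constants for all $K\geq3$ and $d\geq2$, and up to a factor $1+o(1)$ when $K,d\to\infty$ at any relative rate. The displacement is not monotone in $d$. With $\gamma=\log(27/16)$, it peaks at $d\sim2\sqrt{\log K/\gamma}$, where its mean square is of order $(\log K)^{-1/4}\exp(-2\sqrt{\gamma\log K})$. The largest displacement among the templates peaks in a different dimension, $d\sim2\log K/\log\log K$, where it is asymptotic to $\zeta\log\log K/\log K$ with an explicit $\zeta\approx0.2945$. Hence all templates align with their updates as $K\to\infty$, uniformly in the dimension. This alignment survives any von Mises-Fisher signal of concentration $\kappa=o(\sqrt{d\log K})$.
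\end{abstract}

\section{Introduction}

An algorithm that assigns observations to templates, and then averages them, may return its own templates even when the observations are pure noise. This is the ``Einstein from noise'' effect of electron microscopy~\cite{henderson}. A practitioner often chooses the dimension of the data, by selecting a resolution or a number of principal components. It is therefore natural to ask whether some choice of dimension protects against the effect.

Balanov, Bendory and Huleihel~\cite{BBH} analyzed the effect for Gaussian mixtures. Balanov and Bendory~\cite{BB} then treated spherical $K$-means~\cite{dhillon} in two separate regimes. For fixed $d$ and $K$ random templates, they bounded the squared angle between a template and its update by $O(K^{-2/(d-1)})$ on average, and by $O_{\P}((\log K/K)^{2/(d-1)})$ in the worst cell. For $K,d\to\infty$, they proved alignment, without a rate, for nearly orthogonal templates with cyclic symmetry.

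\medskip\noindent\textbf{The question.}
The first of these arguments needs small cells, and the second needs nearly orthogonal templates. When $d$ is comparable to $\log K$, random templates have neither property. Is there a range of dimensions in which the update escapes the initialization? If not, which dimension is the least biased, and how far do the templates move in it? Bounds on the radius of a cell cannot answer this. The centroid is usually much closer to the template than the radius suggests, and one has to quantify this cancellation.

\medskip\noindent\textbf{Random cells in high dimension.}
The closest earlier results concern the volume of a Euclidean Poisson-Voronoi cell. Alishahi and Sharifitabar~\cite{AS} showed that its variance decays exponentially in the dimension, with base $4/(3\sqrt3)=(16/27)^{1/2}$. Their constant reappears in the flat limit of our formula. Yao~\cite{yao} extended the upper bound to intersections of the cell with fixed sets, and Devroye et al.~\cite{DGLW} studied cell measures under general densities. Shapes and face numbers are studied in~\cite{IKM,KT}. As in the work on volumes, we start from a second-moment formula of the type introduced by Gilbert~\cite{gilbert}. To our knowledge, sharp estimates for the offset between a nucleus and its centroid have not been obtained in growing dimension.

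\medskip\noindent\textbf{Main results and organization.}
Section~\ref{sec:formulation} describes the model. Section~\ref{sec:fundamental} computes the effect of one competing template on the centroid, and shows that the effects of different competitors are asymptotically additive.

Section~\ref{sec:main} contains the main results. Theorem~\ref{thm:typical} gives a closed-form expression that matches the average squared error, up to universal constants, for every $K\geq3$ and $d\geq2$. It also gives the exact constant and a law of large numbers when $K,d\to\infty$. Theorem~\ref{thm:worst} determines the supremum over all dimensions of the worst-cell error, with its exact constant.

Section~\ref{sec:extensions} locates the least biased dimension, which is about $2.76\sqrt{\log K}$. It also shows that the alignment persists, in every dimension, for concentrations $\kappa=o(\sqrt{d\log K})$. All results concern a single population update.

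\section{Problem formulation}\label{sec:formulation}

\subsection{The uniform experiment}

Let $\sigma$ be the uniform probability measure on $\mathbb{S}^{d-1}$, with $d\geq2$. The templates $\mu_0,\ldots,\mu_{K-1}$, with $K\geq3$, are drawn independently from $\sigma$. When the observations also have law $\sigma$, the population update is
\begin{align}
\mu_\ell^\star=\frac{m_\ell}{\|m_\ell\|},\qquad m_\ell=\int_{\V_\ell}v\,d\sigma(v),\qquad
\V_\ell=\{v:\ip{v}{\mu_\ell}\geq\ip{v}{\mu_k}\text{ for all }k\};
\end{align}
see~\cite{BB}. Let $\delta_\ell=d_S(\mu_\ell^\star,\mu_\ell)$, where $d_S$ is the geodesic distance. We study
\begin{align}
\Err(K,d)\triangleq\E\Big[\frac1K\sum_{\ell}\delta_\ell^2\Big]=\E[\delta_0^2],\qquad
\W(K,d)\triangleq\E\big[\max_\ell\delta_\ell^2\big].
\end{align}
Smaller values mean a stronger bias toward the initialization.

\subsection{The cap scale}

Write $D=d-1$, $N=K-1$ and $L=\log K$. A cap of radius $\alpha$ has measure
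\begin{align}
p(\alpha)=\nu_D\int_0^\alpha\sin^{D-1}t\,dt,\qquad \nu_D\sim\sqrt{D/(2\pi)}\quad(D\to\infty).
\end{align}
For $0<u<K$, define $\theta_u$ by $p(\theta_u)=u/K$. Put $\theta=\theta_1<\pi/2$, the radius of a cap with the mean measure of a cell. Define $\Lambda$, $y\in(0,1)$ and $Q$ by
\begin{align}
\Lambda=D\cos^2\theta,\qquad y(1+y)=2\cos^2\theta,\qquad Q=Q(y)=\frac{8(1+y)}{(2+y)^3}.\label{eq:params}
\end{align}
Then $\sin^2\theta=(1-y)(2+y)/2$ and $\cos^2\theta\leq y\leq2\cos^2\theta$. The derivative of $\log Q$ lies in $[-1,-1/2]$ on $[0,1]$, and $Q(1)=16/27>9/16$. Therefore
\begin{align}
\max\{(3/4)^D,e^{-\Lambda}\}\leq Q^{D/2}\leq e^{-\Lambda/4}.\label{eq:Qbounds}
\end{align}

\subsection{Notation convention}

The letters $c,C$ denote positive universal constants, which may change between occurrences. The symbol $\asymp$ denotes equality up to such constants.

We condition on $\mu_0$ and write $\V=\V_0$ and $m=m_0$. Let $v_\perp$ be the projection of $v$ onto $\mu_0^\perp$, and let $b=m_\perp$. In polar coordinates,
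\begin{align}
v=\cos\alpha\,\mu_0+\sin\alpha\,\xi,\qquad \mu_j=\cos\phi_j\,\mu_0+\sin\phi_j\,\eta_j .
\end{align}
Under $\sigma$, the directions $\xi$ and $\eta_j$ are uniform on the unit sphere of $\mu_0^\perp$, and are independent of the angles. For a function $f$ of the angle $\phi$, we write $\|f\|_{L^2}^2=\E f(\phi_1)^2$.

\section{Relation to random caps and fundamental properties}\label{sec:fundamental}

Let $C_v$ be the open cap centered at $v$ that has $\mu_0$ on its boundary. Then $v\in\V$ if and only if $C_v$ contains no template. Put $q(v)=\sigma(C_v)=p(\alpha)$ and $\omega_s(v)=(1-q(v))^s$. Under $\sigma$, the variable $q(v)$ is uniform on $[0,1]$. Moreover, $\P(v\in\V)=\omega_N(v)$.

\subsection{Caps and cell radii}

We first record standard cap estimates in the form needed below.

\begin{lem}[Cap estimates]\label{lem:caps}
For $0<\alpha<\pi/2$,
\begin{align}
D\cos^2\alpha\leq\frac{d\log p(\alpha)}{d\log\tan\alpha}=\frac{\nu_D\sin^D\alpha\cos\alpha}{p(\alpha)}\leq D\cos^2\alpha+1.\label{eq:cap}
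\end{align}
Moreover:
\begin{enumerate}
\item[(a)] The ratio $p(\alpha)/\sin^D\alpha$ is nondecreasing on $(0,\pi/2]$.
\item[(b)] We have $K\sin^D\theta\asymp\sqrt\Lambda$, $\theta\asymp K^{-1/D}$ and $\Lambda\asymp\min\{D,L\}$.
\item[(c)] As $\Lambda\to\infty$, we have $K\sin^D\theta\sim\sqrt{2\pi\Lambda}$, and $\Lambda\log(\tan\theta_u/\tan\theta)\to\log u$ for fixed $u>0$.
\item[(d)] If $|f|\leq1$, then $\|\int vf(v)\,d\sigma\|\leq C\cos\theta\,(\int|f|\,d\sigma+K^{-2})$.
\end{enumerate}
\end{lem}

By (b), the condition $\Lambda\to\infty$ means exactly that $K\to\infty$ and $d\to\infty$.

\begin{proof}
The derivative of $\sin^Dt/(D\cos t)$ is $\sin^{D-1}t\,(1+\tan^2t/D)$. Integrating over $[0,\alpha]$ gives~\eqref{eq:cap}. Part (a) follows because $d\log\sin\alpha/d\log\tan\alpha=\cos^2\alpha$.

Since $1/6\leq p(\pi/2)-p(\theta)\leq\nu_D(\pi/2-\theta)$, we have $\Lambda\geq c$. Now~\eqref{eq:cap} at $\alpha=\theta$ gives both estimates of $K\sin^D\theta$, and hence $\theta\asymp K^{-1/D}$. From $\sin^D\theta\leq e^{-\Lambda/2}$ we get $\Lambda\leq CL$, and clearly $\Lambda\leq D$. Conversely, either $\Lambda\geq D/2$ or $\cos^2\theta<1/2$. In the latter case $\sin^D\theta\geq e^{-\Lambda}$, so $L\leq C\Lambda$. This proves (b). To finish (c), integrate~\eqref{eq:cap}, noting that $D\cos^2\alpha\sim\Lambda$ whenever $\tan\alpha\sim\tan\theta$.

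For (d), we may assume $0\leq f\leq1$. Put $t=\cos\theta_{1/K}$. Part (b), with $K^2$ in place of $K$, gives $Dt^2\asymp\Lambda$. For a unit vector $x$, the bound~\eqref{eq:cap} yields
\[
\int\ip vx f\,d\sigma\leq t\int f\,d\sigma+\int_{\ip vx>t}\ip vx\,d\sigma
=t\int f\,d\sigma+\frac{\nu_D\sin^D\theta_{1/K}}{D}\leq t\int f\,d\sigma+\frac{Ct}{K^2}.\qedhere
\]
\end{proof}

\begin{lem}[Cell radius]\label{lem:radius}
Let $R_\ell=\sup_{v\in\V_\ell}d_S(v,\mu_\ell)$. Then $\delta_\ell\leq R_\ell$, and $\P(R_0>\pi t\theta)\leq\exp(-t^D/4)$ for $t\geq8$. In particular, $\E R_0^8\leq C\theta^8$, and $\max_\ell R_\ell\leq C(L/K)^{1/D}$ with probability at least $1-1/K$.
\end{lem}

\begin{proof}
A cell is the intersection of the sphere with a convex cone, so it contains its normalized centroid, as observed in~\cite{BB}. Put $r=\pi t\theta$, and assume $r<\pi$, since otherwise there is nothing to prove. If $R_0>r$, then $\V$ contains a point $v$ at distance $r$ from $\mu_0$. Each point within $r/2$ of $v$ lies within $3r/2$ of $\mu_0$, and is the center of a cap of radius $r/2$ that misses $\mu_1,\ldots,\mu_N$. Markov's inequality for the measure of such points gives
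\[
\P(R_0>r)\leq\frac{p(\min\{3r/2,\pi\})}{p(r/2)}\,(1-p(r/2))^N\leq3^De^{-Np(r/2)}.
\]
Here we used $|\sin3x|\leq3|\sin x|$. Since $\sin(r/2)\geq t\sin\theta$, Lemma~\ref{lem:caps}(a) gives $p(r/2)\geq t^D/K$. Thus the probability is at most $3^De^{-t^D/2}\leq e^{-t^D/4}$. The last claim is a union bound with $t=8L^{1/D}$.
\end{proof}

\subsection{Closed form for one competitor}

For the rest of this section, $D\geq2$. Expanding the inequality $\ip{v}{\mu_j}>\ip{v}{\mu_0}$ gives
\begin{align}
\mu_j\in C_v\iff\ip{\xi}{\eta_j}>\cot\alpha\,\tan(\phi_j/2).\label{eq:halfspace}
\end{align}
This leads to the kernel
\begin{align}
w_\alpha(\phi)\triangleq\big(1-\cot^2\alpha\,\tan^2(\phi/2)\big)_+^{(D-1)/2}.
\end{align}
Indeed, a coordinate $\xi_1$ of $\xi$ has density proportional to $(1-t^2)^{(D-3)/2}$. Integrating over $\xi$ at fixed $\alpha$ therefore gives
\begin{align}
\E_\xi\big[\xi\,\one_{\{\mu_j\in C_v\}}\big]=\beta\,w_\alpha(\phi_j)\,\eta_j,\qquad
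\beta\triangleq\E(\xi_1)_+\sim(2\pi D)^{-1/2}.\label{eq:push}
\end{align}
Also, Lemma~\ref{lem:caps}(a), in one dimension lower, gives
\begin{align}
\P(\xi_1>t)\leq(1-t^2)_+^{(D-1)/2},\qquad t\geq0.\label{eq:tail}
\end{align}
The next proposition is proved in Appendix~\ref{app:kernel} by Laplace's method.

\begin{proposition}[Size of the kernel]\label{prop:kernel}
Let $H=\|w_\theta\|_{L^2}^2$ and $\widehat w(\phi)=w_\theta(\phi)\one_{\{\phi\geq\theta\}}$.
\begin{enumerate}
\item[(a)] We have $K\|\widehat w\|_{L^2}^2\asymp KH\asymp\sqrt\Lambda\,Q^{D/2}$ and $\sup\widehat w^2\leq CQ^{D/2}$.
\item[(b)] For $0<u<K$, we have $\sin\theta_u\leq(1+u)\sin\theta$ and $\|w_{\theta_u}\|_{L^2}\leq C(1+u)\sqrt H$.
\item[(c)] As $\Lambda\to\infty$,
\[
K\|\widehat w\|_{L^2}^2\sim KH\sim\frac{2+y}{2\sqrt{1+2y}}\sqrt{2\pi\Lambda}\,Q^{D/2},
\]
and $\|w_{\theta_u}-u^{1/(1+y)}w_\theta\|_{L^2}=o(\sqrt H)$ for fixed $u>0$.
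\end{enumerate}
\end{proposition}

\subsection{Additivity over competitors}

Define
\begin{align}
Y=\sum_{j=1}^N\widehat w(\phi_j)\eta_j,\qquad S=\E\|Y\|^2=N\|\widehat w\|_{L^2}^2,\qquad
\Gamma_y=\Gamma\Big(\frac{2+y}{1+y}\Big).
\end{align}
The diagonal and off-diagonal parts of $\|Y\|^2$ are uncorrelated. Hence, by Proposition~\ref{prop:kernel}(a),
\begin{align}
\operatorname{Var}\|Y\|^2\leq N\,\E\widehat w(\phi_1)^4+2S^2/D\leq CS^2/\sqrt\Lambda.\label{eq:varY}
\end{align}
We now show that $b$ is asymptotically a multiple of $Y$. The proof compares $b$ with its H\'ajek projection~\cite{hajek}. The main point is a reflection that turns the oscillating integral for $\E\|b\|^2$ into an integral against a positive measure.

\begin{proposition}[Linearization of the centroid]\label{prop:linear}
Let $\Sigma=\beta^2\sin^2\theta\,S/K^2$. As $\Lambda\to\infty$,
\begin{align}
\E\Big\|b+\frac{\beta\,\Gamma_y\sin\theta}{K}\,Y\Big\|^2=o(\Sigma).
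\end{align}
\end{proposition}

\begin{proof}
\emph{The projection.} By~\eqref{eq:push}, $\int v_\perp\one_{\{\mu_j\in C_v\}}\omega_s(v)\,d\sigma=G_s(\phi_j)\eta_j$, where
\begin{align}
G_s(\phi)=\frac\beta K\int_0^K\sin\theta_u\,w_{\theta_u}(\phi)\,(1-u/K)^s\,du.\label{eq:G}
\end{align}
Thus $\E b=0$ and $\E[b\mid\mu_j]=-G_{N-1}(\phi_j)\eta_j$. Minkowski's inequality and Proposition~\ref{prop:kernel}(b) give $N\|G_s\|_{L^2}^2\leq C\Sigma$ for $s\geq K/5$. For fixed $u$, we have $\sin\theta_u\sim\sin\theta$, and $\int_0^\infty u^{1/(1+y)}e^{-u}du=\Gamma_y$. So Proposition~\ref{prop:kernel}(c) and dominated convergence give
\[
N\big\|G_{N-1}-K^{-1}\beta\,\Gamma_y\sin\theta\,\widehat w\big\|_{L^2}^2=o(\Sigma).
\]
The sum $b_1=\sum_j\E[b\mid\mu_j]$ is an orthogonal projection of $b$. Hence $\E\|b-b_1\|^2=\E\|b\|^2-N\|G_{N-1}\|_{L^2}^2$, and it remains to prove
\begin{align}
\E\|b\|^2\leq N\|G_{N-1}\|_{L^2}^2+o(\Sigma).\label{eq:goal}
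\end{align}

\emph{The reflection.} For two points $v,v'$, write $q=q(v)$, $q'=q(v')$ and $I=\sigma(C_v\cap C_{v'})$. Then
\[
\E\|b\|^2=\iint\ip{v_\perp}{v'_\perp}\,(1-q-q'+I)^N\,d\sigma(v)\,d\sigma(v').
\]
Let $\bar I$ be the value of $I$ after replacing $v'_\perp$ by $-v'_\perp$. The overlap of two caps of given radii is nonincreasing in the distance between their centers. Thus $I\geq\bar I$ whenever $\ip{v_\perp}{v'_\perp}\geq0$, and
\[
d\Pi=\ip{v_\perp}{v'_\perp}_+\,(I-\bar I)\,d\sigma(v)\,d\sigma(v')
\]
is a positive measure. Pairing $v'$ with its reflection and applying the mean value theorem gives
\begin{align}
\E\|b\|^2\leq N\int(1-q-q'+I)^{N-1}\,d\Pi.\label{eq:Pi}
\end{align}
The same pairing, together with $I=\P(\mu_1\in C_v\cap C_{v'})$, gives
\[
\int\omega_s(v)\omega_s(v')\,d\Pi=\iint\ip{v_\perp}{v'_\perp}\,I\,\omega_s(v)\omega_s(v')\,d\sigma\,d\sigma=\|G_s\|_{L^2}^2 .
\]

\emph{Three regions.} Fix $Z>1$, and split the integral in~\eqref{eq:Pi} as follows.

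(i) Suppose $\max\{q,q'\}>Z/K$. The integrand is at most $(1-\max\{q,q'\})^{N-1}\leq e^{-Z/3}\omega_s(v)\omega_s(v')$, with $s=(N-1)/4$. This region contributes at most $Ce^{-Z/3}\Sigma$.

(ii) Suppose $q,q'\leq Z/K$ and $\ip{\xi}{\xi'}>4/5$. Then $NI\leq Z$. By~\eqref{eq:tail}, this region contributes at most $Z^3K^{-2}\sin^2\theta_Z\,(3/5)^{D-1}$. This is $o(\Sigma)$, because $\Sigma\geq c\sin^2\theta\,(3/4)^D/(DK^2)$ by~\eqref{eq:Qbounds}.

(iii) Suppose $q,q'\leq Z/K$ and $\ip{\xi}{\xi'}\leq4/5$. Since $\theta_Z<\pi/2$, condition~\eqref{eq:halfspace} reads $\ip{\tan\alpha\,\xi}{\eta_j}>\tan(\phi_j/2)$. Averaging this inequality over $v$ and $v'$ shows that $C_v\cap C_{v'}\subseteq C_{v''}$, where $v''$ has coordinates given by
\[
\tan\alpha''\,\xi''=\tfrac12(\tan\alpha\,\xi+\tan\alpha'\,\xi').
\]
Here $\tan^2\alpha''\leq0.9\tan^2\theta_Z$. By~\eqref{eq:cap}, $I\leq0.9^{D\cos^2\theta_Z/2}Z/K=o(1/K)$. The integrand is therefore at most $(1+o(1))\,\omega_{N-1}(v)\omega_{N-1}(v')$, uniformly. This region contributes at most $(1+o(1))N\|G_{N-1}\|_{L^2}^2$.

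Letting $\Lambda\to\infty$ and then $Z\to\infty$ proves~\eqref{eq:goal}.
\end{proof}

\subsection{Close and distant competitors}

To control the normalization of $m$, and to treat all cells at once, we need a much smaller failure probability than a variance bound provides. Assume that $\Lambda$ exceeds a large universal constant. Let $\Omega$ be the cap of radius $\theta_+=\theta_{\Lambda^2}$ around $\mu_0$, so that $\sigma(\Omega)=\Lambda^2/K$. By~\eqref{eq:cap}, doubling $\tan\theta$ multiplies $p(\theta)$ by at least $2^{\Lambda/4}$. Hence $\tan\theta_+\leq2\tan\theta$.

For $0<\varepsilon\leq1/4$, let $J_\varepsilon=\{j\geq1:\tan(\phi_j/2)\leq\varepsilon\sin\theta\}$ index the close competitors. They satisfy $\sin\phi_j\leq2\varepsilon\sin\theta$. So Lemma~\ref{lem:caps}(a) and a union bound give
\begin{align}
\P(j\in J_\varepsilon)\leq(2\varepsilon)^D/K,\qquad\P(|J_\varepsilon|\geq k)\leq(2\varepsilon)^{kD}.\label{eq:close}
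\end{align}
Any other competitor removes little of $\Omega$. Indeed, by~\eqref{eq:halfspace} and~\eqref{eq:tail},
\begin{align}
\sigma\{v\in\Omega:\mu_j\in C_v\}\leq\frac{\Lambda^2}{K}w_{\theta_+}(\phi_j)\leq\frac{\Lambda^2}{K}e^{-\varepsilon^2\Lambda/16},\qquad j\notin J_\varepsilon.\label{eq:far}
\end{align}
For a set $J$ of indices, define
\begin{align}
\bar m(J)=\int_\Omega v\,\omega_N(v)\prod_{j\in J}\one_{\{\mu_j\notin C_v\}}\,d\sigma(v).
\end{align}
By~\eqref{eq:cap}, $\cos\theta_u/\cos\theta\leq\max\{1,u^{-1/\Lambda}\}$. Dominated convergence then shows that, as $\Lambda\to\infty$,
\begin{align}
\bar m(\varnothing)=\frac{\mu_0}{K}\int_0^{\Lambda^2}\cos\theta_u\,(1-u/K)^N\,du=(1+o(1))\frac{\cos\theta}{K}\,\mu_0.\label{eq:mbar}
\end{align}

\begin{proposition}[Distant competitors average out]\label{prop:decouple}
For $\Lambda\geq C$, the following hold with probability at least $1-4e^{-\Lambda^2/2}$:
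\begin{align}
|J_{1/4}|\leq\Lambda^2,\qquad\sigma(\V\setminus\Omega)\leq\frac{e^{-\Lambda^2/2}}{K},\qquad
\|m-\bar m(J_{1/4})\|\leq e^{-c\Lambda}\,\frac{\cos\theta}{K}.\label{eq:decouple}
\end{align}
\end{proposition}

\begin{proof}
The first bound fails with probability at most $4^{-\Lambda^2}$, by~\eqref{eq:close}. The second fails with probability at most $e^{-\Lambda^2/2}$, because $\E\sigma(\V\setminus\Omega)\leq e^{-\Lambda^2}/K$. Recall that $K\geq e^{c\Lambda}$ and $D\geq\Lambda$. By Lemma~\ref{lem:caps}(d), it suffices to prove the third bound with $m$ replaced by $m_\Omega=\int_{\V\cap\Omega}v\,d\sigma$.

Condition on $J=J_{1/4}$, with $|J|\leq\Lambda^2$, and on the templates it indexes. The remaining competitors are independent and uniform outside a cap of measure at most $2^{-D}/K$. Each lies in $C_v$ with a probability $\tilde q(v)$ satisfying $|\tilde q-q|\leq2^{-D}/K$. The conditional mean of $m_\Omega$ is obtained from $\bar m(J)$ by replacing $\omega_N$ with $(1-\tilde q)^{N-|J|}$. On $\Omega$, these two weights differ by at most $2^{-D}+\Lambda^4/K$. By Lemma~\ref{lem:caps}(d), the conditional mean is within $e^{-c\Lambda}\cos\theta/K$ of $\bar m(J)$.

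Now reveal the remaining competitors one at a time. The increments of the Doob martingale of $Km_\Omega/\cos\theta$ are the conditionally centered versions of
\[
U_j=-\frac{K}{\cos\theta}\int_\Omega v\,F_j(v)\one_{\{\mu_j\in C_v\}}\,d\sigma(v),
\]
where $0\leq F_j\leq1$ is determined by the earlier templates. Lemma~\ref{lem:caps}(d) and~\eqref{eq:far} give
\[
\|U_j\|\leq C(\Lambda^2w_{\theta_+}(\phi_j)+1/K)\leq C(\Lambda^2e^{-\Lambda/256}+1/K).
\]
By Proposition~\ref{prop:kernel}(a),(b) and~\eqref{eq:Qbounds}, the conditional second moments sum to at most
\[
C\big(\Lambda^4K\|w_{\theta_+}\|_{L^2}^2+1/K\big)\leq C(\Lambda^9e^{-\Lambda/4}+1/K).
\]
Thus the increments and this sum are both at most $e^{-4c_0\Lambda}$, for a universal $c_0>0$.

We use Pinelis's inequality~\cite[Theorem~3.4]{pinelis} in its Bernstein form. If a Hilbert-space martingale has increments of norm at most $a$, and conditional second moments summing to at most $s$, then it ends farther than $r$ from its starting point with probability at most $2\exp(-r^2/(2s+2ar/3))$. For $r=e^{-c_0\Lambda}$, this is at most $2\exp(-e^{2c_0\Lambda}/3)\leq2e^{-\Lambda^2/2}$.
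\end{proof}

\section{Arbitrary dimension and number of templates}\label{sec:main}

We begin with the typical cell. Let $X=\delta_0\,b/\|b\|$, with $X=0$ if $b=0$. This is the tangent vector at $\mu_0$ whose geodesic ends at $\mu_0^\star$. The parameters $\Lambda$, $y$ and $Q$ are those of~\eqref{eq:params}.

\begin{thm}[Typical-cell alignment in every dimension]\label{thm:typical}
For all $K\geq3$ and $d\geq2$,
\begin{align}
\Err(K,d)\asymp\frac{\sin^2\theta}{\sqrt\Lambda}\left(\frac{8(1+y)}{(2+y)^3}\right)^{(d-1)/2}.\label{eq:twosided}
\end{align}
If $K\to\infty$ and $d\to\infty$, at any relative rate, then
\begin{align}
\Err(K,d)\sim\frac{2+y}{2\sqrt{1+2y}}\;\Gamma\Big(\frac{2+y}{1+y}\Big)^2\,
\frac{\sin^2\theta}{\sqrt{2\pi\Lambda}}\left(\frac{8(1+y)}{(2+y)^3}\right)^{(d-1)/2}.\label{eq:exact}
\end{align}
In the same limit, $\delta_0^2/\Err(K,d)\to1$ in $L^1$, and
\begin{align}
\E\Big\|X+\frac{\Gamma_y\tan\theta}{\sqrt{2\pi D}}\sum_{j=1}^{K-1}w_\theta(\phi_j)\eta_j\Big\|^2=o(\Err(K,d)).\label{eq:pair}
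\end{align}
\end{thm}

\begin{proof}
\emph{Asymptotics.} Let $\Lambda\to\infty$, and put $\Err_0=\beta^2\Gamma_y^2\tan^2\theta\,S$. By Proposition~\ref{prop:kernel}(c), $\Err_0$ is asymptotic to the right-hand side of~\eqref{eq:exact}. Let $\mathcal G$ be the event that~\eqref{eq:decouple} holds and $J_{1/4}=\varnothing$. Then $\P(\mathcal G^c)\leq2^{-D}+4e^{-\Lambda^2/2}$.

On $\mathcal G$, equation~\eqref{eq:mbar} gives $\ip{m}{\mu_0}\sim\cos\theta/K$ and $\|b\|=o(\cos\theta/K)$, uniformly. Since $\tan\delta_0=\|b\|/\ip{m}{\mu_0}$, we obtain $X=(1+o(1))Kb/\cos\theta$ on $\mathcal G$.

On $\mathcal G^c$, H\"older's inequality, Lemma~\ref{lem:radius} and~\eqref{eq:Qbounds} give
\[
\E\big[\|X\|^2\one_{\mathcal G^c}\big]\leq C\theta^2\big(2^{-3D/4}+e^{-3\Lambda^2/8}\big)=o(\Err_0),
\]
because $2^{-3/4}<3/4$. Also, $\E[\|Y\|^2\one_{\mathcal G^c}]=o(S)$ by~\eqref{eq:varY}. Together with Proposition~\ref{prop:linear}, these estimates show that
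\[
X/\sqrt{\Err_0}+Y/\sqrt S\to0\quad\text{in mean square}.
\]
By~\eqref{eq:varY}, $\|Y\|^2/S\to1$ in mean square. Hence $\delta_0^2/\Err_0\to1$ in $L^1$, which proves~\eqref{eq:exact}. Since $\|w_\theta-\widehat w\|_{L^2}^2=o(H)$, we also obtain~\eqref{eq:pair}.

\emph{The upper bound in~\eqref{eq:twosided}.} The asymptotics hold along every sequence with $\Lambda\to\infty$. They therefore give the bound when $\Lambda$ exceeds a universal constant. For bounded $\Lambda$, the right-hand side of~\eqref{eq:twosided} is at least $c\theta^2$ by~\eqref{eq:Qbounds}, and Lemma~\ref{lem:radius} applies.

\emph{The lower bound in~\eqref{eq:twosided}.} Let $D\geq2$. For $1\leq u\leq3/2$, we have $\theta\leq\theta_u\leq\pi/2$. Restricting~\eqref{eq:G} to this range gives $G_{N-1}\geq c\beta\sin\theta\,w_\theta/K$. Therefore
\[
-\E\ip bY=N\,\E\big[G_{N-1}(\phi_1)\widehat w(\phi_1)\big]\geq c\beta\sin\theta\,S/K.
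\]
Minkowski's inequality gives $(\E\sigma(\V)^4)^{1/4}\leq\int\omega_{N/4}\,d\sigma\leq C/K$. Hence $(\E\|m\|^4)^{1/4}\leq C\cos\theta/K$, by Lemma~\ref{lem:caps}(d). Since $\|b\|\leq\delta_0\|m\|$, H\"older's inequality and~\eqref{eq:varY} yield
\[
-\E\ip bY\leq(\E\delta_0^2)^{1/2}(\E\|m\|^4)^{1/4}(\E\|Y\|^4)^{1/4}\leq C\sqrt{\Err(K,d)\,S}\;\frac{\cos\theta}{K}.
\]
Thus $\Err(K,d)\geq c\beta^2\tan^2\theta\,S$, which is the required bound by Proposition~\ref{prop:kernel}(a).

Finally, let $D=1$. A template then moves by a quarter of the difference between its two adjacent gaps~\cite{BB}. The gaps, divided by $2\pi$, are uniform on the simplex. So $\Err(K,2)=\pi^2/(2K(K+1))\asymp\theta^2$.
\end{proof}

The quantization energy is a many-body interaction~\cite{torquato}. Nevertheless, \eqref{eq:pair} shows that a random template responds to an explicit pairwise repulsion. The dominant competitors lie at distance about $\arccos y$ (see Appendix~\ref{app:kernel}). They are numerous and push in nearly orthogonal directions, which explains the law of large numbers.

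The largest value of the worst-cell error comes from a different mechanism, namely a single pair of unusually close templates. Let $\Phi$ be the standard normal distribution function, and put
\begin{align}
\zeta\triangleq\max_{z>0}\frac{z\,\Phi'(z)}{\Phi(z)}\approx0.2945.
\end{align}

\begin{thm}[Worst-cell alignment, uniformly in the dimension]\label{thm:worst}
As $K\to\infty$,
\begin{align}
\sup_{d\geq2}\W(K,d)\sim\left(\frac{\zeta\log\log K}{\log K}\right)^2.
\end{align}
Moreover, if $\W(K,d(K))$ is of this order, then $d(K)\sim2\log K/\log\log K$.
\end{thm}

\begin{proof}
Take any sequence $D=D(K)$, and put $\lambda=D\log L/L$. After passing to a subsequence, we may assume that it stays in one of the ranges below. Since $\delta_\ell\leq\pi$, events of probability $o(L^{-2})$ can be discarded.

\emph{The range $\lambda\leq1$.} Here $(L/K)^{1/D}\leq C/L$, so Lemma~\ref{lem:radius} gives $\W=O(L^{-2})$.

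\emph{A reduction for $\lambda>1$.} Now $cL/\log L\leq\Lambda\leq CL$. By a union bound, we may assume that~\eqref{eq:decouple} holds for all $K$ cells. Set $\varepsilon=L^{-2/5}$, and call the competitors in $J_\varepsilon$ the \emph{twins} of the template. By~\eqref{eq:far} and Lemma~\ref{lem:caps}(d), every cell satisfies
\begin{align}
m=\bar m(J_\varepsilon)+O(L^{-10}\cos\theta/K).\label{eq:twins}
\end{align}
In particular, a template without twins moves by $O(L^{-10})$. By~\eqref{eq:close}, the probability that some template has at least $k$ twins is at most $K(2\varepsilon)^{kD}\leq K^{1-0.39k\lambda}$, for large $K$. This is negligible when $k\lambda\geq3$.

\emph{The range $\lambda\geq3$.} There are no twins, so $\W=o(L^{-2})$.

In the two remaining ranges, Lemma~\ref{lem:caps}(b) gives $\theta\sim K^{-1/D}=L^{-1/\lambda}\to0$.

\emph{The range $1<\lambda<3/2$.} Every template has at most two twins. The probability that some template has twins $i,j$ with $d_S(\eta_i,-\eta_j)\leq1/L$ is at most $K(2\varepsilon)^{2D}L^{1-D}$, by~\eqref{eq:tail}. This is negligible. Outside this event, the directions $\xi$ with $\ip{\xi}{\eta_j}\leq0$ for all twins $j$ have measure at least $1/(2\pi L)$. By~\eqref{eq:halfspace}, the twins remove no point of $\Omega$ in these directions. Hence
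\[
T\triangleq\int_\Omega\omega_N(v)\prod_{j\in J_\varepsilon}\one_{\{\mu_j\notin C_v\}}\,d\sigma\geq\frac{c}{KL},\qquad
\ip{\bar m(J_\varepsilon)}{\mu_0}\geq\frac T2.
\]
For a unit vector $\eta\perp\mu_0$, split the integral according to whether $\ip\xi\eta\leq\varepsilon$. By~\eqref{eq:tail},
\[
\ip{\bar m(J_\varepsilon)}{\eta}\leq\varepsilon\sin\theta_+\,T+K^{-1}(1-\varepsilon^2)^{(D-1)/2}.
\]
Thus every template moves by at most $C\varepsilon\theta+O(L^{-9})=O(L^{-16/15})$. Again $\W=o(L^{-2})$.

\emph{The range $3/2\leq\lambda<3$.} Every template has at most one twin. If the twin is at distance $\phi$, then~\eqref{eq:push} and~\eqref{eq:twins} give $\tan\delta_\ell=\Psi(\phi)+O(L^{-10})$, where
\[
\Psi(\phi)=\frac{\beta\int_0^{\Lambda^2}\sin\theta_u\,w_{\theta_u}(\phi)\,(1-u/K)^N\,du}
{\int_0^{\Lambda^2}\cos\theta_u\,\P\big(\xi_1\leq\cot\theta_u\tan(\phi/2)\big)\,(1-u/K)^N\,du}.
\]
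The denominator is at least $1/2-o(1)$, and $\Psi$ is nonincreasing.

Put $z=\theta\sqrt D/2$, and pass to a subsequence with $z\to z_0\in[0,\infty]$. Fix $t>0$. The quantity $\sqrt D\cot\theta_u\tan(t\theta^2/2)$ is $(1+o(1))tz$ for fixed $u$, and is at least $tz/3$ for all $u\leq\Lambda^2$. Also, $\sqrt D\,\xi_1$ is asymptotically standard normal. If $z_0<\infty$, dominated convergence gives
\begin{align}
D\,\Psi(t\theta^2)\to2z_0\,\Phi'(tz_0)/\Phi(tz_0).\label{eq:Psi}
\end{align}
If $z_0=\infty$, then $D\,\Psi(t\theta^2)\leq Cze^{-ct^2z^2}\to0$.

By~\eqref{eq:cap}, the number of pairs of templates within distance $t\theta^2$ has mean $\binom K2p(t\theta^2)=(t+o(1))^D$. Its variance is at most its mean, since the corresponding indicators are pairwise independent. So, for $t<1$, such a pair exists with probability $o(L^{-2})$. For $t>1$, one exists with probability tending to one.

If $z_0\in\{0,\infty\}$, taking $t=1/2$ gives $\W=o(D^{-2})=o((\log L/L)^2)$. If $0<z_0<\infty$, then $\theta=o(\varepsilon)$, so templates within distance $t\theta^2$ are twins. Letting $t\to1$ from both sides in~\eqref{eq:Psi} gives
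\[
D^2\,\W\to\big(2z_0\,\Phi'(z_0)/\Phi(z_0)\big)^2.
\]
In this case $L/D=\frac12\log D+O(1)$, so $D\sim2L/\log L$. This proves the upper bound and the last assertion.

Finally, in this range of $D$, the quantity $\frac12\sqrt D\,K^{-1/D}$ increases from $o(1)$ to a value tending to infinity. The ratio of its consecutive values tends to one. Hence every $z_0\in(0,\infty)$ is attained by some sequence of integers $D(K)$, including the point at which $\zeta$ is attained.
\end{proof}

\section{Consequences and Extensions}\label{sec:extensions}

\subsection{Three regimes and the least biased dimension}

For fixed $d$, Theorem~\ref{thm:typical} shows that the rate $K^{-2/(d-1)}$ of~\cite{BB} is sharp. For growing $d$, it takes the following forms.

\begin{cor}[Three regimes]\label{cor:regimes}
Let $K\to\infty$ and $D=d-1\to\infty$.
\begin{enumerate}
\item[(a)] If $D\leq\log K/\log\log K$, then $\Err(K,d)\sim\sqrt{\dfrac{3\pi}{128D}}\Big(\dfrac{16}{27}\Big)^{D/2}K^{-2/D}$.
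\item[(b)] If $(\log K)/D\to r\in(0,\infty)$, then $\Err(K,d)^{2/D}\to Q\big(\tfrac12(\sqrt{9-8e^{-2r}}-1)\big)<1$.
\item[(c)] If $(\log K)^2/D\to s\in[0,\infty)$, then $K\,\Err(K,d)\to e^{4s}$.
\end{enumerate}
\end{cor}

\begin{proof}
In all cases $\sin\theta\sim K^{-1/D}$. In (a), $1-y\asymp\sin^2\theta=O(L^{-2})$, so $D(1-y)\to0$ and $\Lambda\sim D$. We may therefore put $y=1$ in~\eqref{eq:exact}, where $\Gamma(3/2)^2=\pi/4$. In (b), $\sin\theta\to e^{-r}$, which determines the limit of $y$. In (c), Lemma~\ref{lem:caps}(c) gives $\Lambda\sim2L$, so $y\sim4L/D$. Together with~\eqref{eq:exact}, it also gives $K\Err\sim(Q/\sin^2\theta)^{D/2}$. It remains to note that $\log(Q/\sin^2\theta)=y^2/2+O(y^3)$.
\end{proof}

Part (b) is the regime with neither small cells nor nearly orthogonal templates. The error there is exponentially small. In part (a), raising the dimension enlarges the cells but also makes them more symmetric about their templates. The balance between these effects answers our question.

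\begin{cor}[The least biased dimension]\label{cor:least}
Let $\gamma=\log(27/16)$. As $K\to\infty$,
\begin{align}
\max_{d\geq2}\Err(K,d)\sim\frac{\sqrt{3\pi}}{16}\Big(\frac{\gamma}{\log K}\Big)^{1/4}\exp\big(-2\sqrt{\gamma\log K}\big).\label{eq:max}
\end{align}
Every maximizing dimension satisfies $d=2\sqrt{\log K/\gamma}+o((\log K)^{1/4})$.
\end{cor}

\begin{proof}
By~\eqref{eq:twosided}, \eqref{eq:Qbounds} and Lemma~\ref{lem:caps}(b), we have $\Err\leq C\exp(-2L/D-c\min\{D,L\})$. For a large constant $B$, this is negligible compared with~\eqref{eq:max} unless $\sqrt L/B\leq D\leq B\sqrt L$. In that range, Corollary~\ref{cor:regimes}(a) holds uniformly. With $D_*=2\sqrt{L/\gamma}$, it reads
\[
\Err\sim\sqrt{\frac{3\pi}{128D}}\,\exp\Big(-2\sqrt{\gamma L}-\frac{\gamma(D-D_*)^2}{2D}\Big).
\]
This expression is asymptotically maximal exactly when $D-D_*=o(\sqrt{D_*})$.
\end{proof}

\subsection{Nonzero concentration}

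Suppose now that the observations follow a von Mises-Fisher mixture. Thus their density $f$ is a positive combination of functions $\exp(\kappa_i\ip{x_i}{v})$, with $x_i\in\mathbb S^{d-1}$ and $0\leq\kappa_i\leq\kappa$. Let $\mu_\ell^\star(\kappa)$ be the direction of $\int_{\V_\ell}vf(v)\,d\sigma$. For fixed templates and dimension, the update changes by $O(\kappa)$ as $\kappa\to0$~\cite{BB}. The alignment in fact tolerates a diverging concentration.

\begin{proposition}[Alignment under a growing signal]\label{prop:kappa}
Let $K\to\infty$, let $d=d(K)\geq2$ be arbitrary, and let $\kappa=o(\sqrt{d\log K})$. Then, for any such mixtures, $\max_\ell d_S(\mu_\ell^\star(\kappa),\mu_\ell)\to0$ in probability.
\end{proposition}

\begin{proof}
We argue along subsequences. If $D/L\to0$, the claim follows from Lemma~\ref{lem:radius}, because $\mu_\ell^\star(\kappa)\in\V_\ell$ for every density. So assume that $D/L$ is bounded below.

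By~\eqref{eq:twins} and the absence of twins, with probability tending to one every cell satisfies~\eqref{eq:decouple} and $\|Km/\cos\theta-\mu_0\|=o(1)$. For such a cell,
\[
\tfrac12\cos\theta\;\sigma(\V\cap\Omega)\leq\cos\theta_+\,\sigma(\V\cap\Omega)\leq\ip{m_\Omega}{\mu_0}\leq2\cos\theta/K,
\]
so $\sigma(\V)\leq5/K$. Hence the uniform law $\sigma_\V$ on $\V$ has a mean of norm at least $c\cos\theta$, at an angle $o(1)$ from $\mu_0$.

A convex subset of the sphere inherits the Ricci curvature bound $D-1$. Thus $\sigma_\V$ satisfies Talagrand's inequality~\cite[Chapter~30]{villani}. In particular, the Wasserstein distance obeys $W_1(\tau,\sigma_\V)^2\leq2\,\mathrm{KL}(\tau\|\sigma_\V)/(D-1)$ for every law $\tau$ on $\V$. Take $d\tau\propto f\,d\sigma_\V$. Since $\log f$ is $\kappa$-Lipschitz, Jensen's inequality gives
\[
\mathrm{KL}(\tau\|\sigma_\V)\leq\int\log f\,d\tau-\int\log f\,d\sigma_\V\leq\kappa\,W_1(\tau,\sigma_\V).
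\]
So the means of $\tau$ and $\sigma_\V$ differ by at most $2\kappa/(D-1)$. Their directions differ by at most $C\kappa/(D\cos\theta)=C\kappa/\sqrt{D\Lambda}$, which tends to zero.
\end{proof}

The scale $\sqrt{d\log K}$ cannot be improved uniformly in $d$. Take a single component with a deterministic direction and $\kappa=t\sqrt{d\log K}$, and let $d\to\infty$ before $K$. The projections of $\sqrt d\,v$ onto the templates and the signal direction become independent Gaussians of unit variance, the last with mean $t\sqrt{\log K}$. The expected maximum of the first $K$ is at most $\sqrt{2\log K}$. The limiting angle is therefore at least $\arctan(t/\sqrt2)$.

\subsection{Future work}

The templates are no longer independent after one update, so our arguments do not cover later iterations. It would be interesting to know for how many steps the pairwise description~\eqref{eq:pair} remains accurate. A second question is how the least biased dimension changes with finitely many observations, where sampling noise competes with the population displacement.

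\appendix
\section{Size of the repulsion kernel}\label{app:kernel}

This appendix proves Proposition~\ref{prop:kernel}. A change of variables reduces the problem to a family of Laplace integrals indexed by the compact interval $[0,1]$. This is why the estimates are uniform in $K$ and $d$.

\subsection{Notation and definitions}

For $0<\alpha\leq\pi/2$, let $y_\alpha\in[0,1)$ solve $y_\alpha(1+y_\alpha)=2\cos^2\alpha$. Put
\begin{align}
M(\alpha)=\frac{2\sqrt{1-y_\alpha^2}}{2+y_\alpha}=\sin\alpha\sqrt{Q(y_\alpha)}.
\end{align}
Replace $\phi$ by the variable $x\in\mathbb R$ defined by $\tan^2(\phi/2)=e^{2x}(1-y_\alpha)/(1+y_\alpha)$. Thus $x=0$ corresponds to $\phi=\arccos y_\alpha$. Define
\[
g(x)=\cosh x-y_\alpha\sinh x,\qquad h(x)=1-\tfrac12y_\alpha(e^{2x}-1).
\]
Since $\cot^2\alpha=y_\alpha(1+y_\alpha)/((1-y_\alpha)(2+y_\alpha))$, we have
\begin{align}
d\phi=\sin\phi\,dx,\qquad\sin\phi=\frac{\sqrt{1-y_\alpha^2}}{g(x)},\qquad
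1-\cot^2\alpha\tan^2\frac\phi2=\frac{2h(x)}{2+y_\alpha}.\label{eq:subst}
\end{align}
The angle $\phi_1$ has density $\nu_D\sin^{D-1}\phi$. Consequently,
\begin{align}
\|w_\alpha\|_{L^2}^2=\frac{2+y_\alpha}{2}\,M(\alpha)^D\,\nu_D\int_{\mathbb R}\frac{h(x)_+^{D-1}}{g(x)^D}\,dx.\label{eq:laplace}
\end{align}

\subsection{Auxiliary results}

\begin{lem}\label{lem:laplace}
For $0<\alpha\leq\pi/2$, the maximum over $\phi$ of $\sin\phi\,(1-\cot^2\alpha\tan^2(\phi/2))$ equals $M(\alpha)$, and $\|w_\alpha\|_{L^2}^2\asymp M(\alpha)^D$. The half-line $x\geq0$ carries at least a fraction $c$ of the integral in~\eqref{eq:laplace}. As $D\to\infty$, uniformly in $\alpha$,
\begin{align}
\|w_\alpha\|_{L^2}^2\sim\frac{2+y_\alpha}{2\sqrt{1+2y_\alpha}}\,M(\alpha)^D.\label{eq:Hasym}
\end{align}
In this limit, any window $|x|\leq x_D$ with $\sqrt D\,x_D\to\infty$ carries a fraction $1-o(1)$ of the integral.
\end{lem}

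\begin{proof}
On the interval $\{h>0\}$, the function $F=\log(h/g)$ satisfies $F(0)=F'(0)=0$ and
\[
-F''(x)=\frac{1-y_\alpha^2}{g(x)^2}+\frac{y_\alpha(2+y_\alpha)e^{2x}}{h(x)^2}>0.
\]
Thus $F$ is concave and maximal at $0$. By~\eqref{eq:subst}, this gives the first claim. Moreover, $-F''(0)=1+2y_\alpha$. On $|x|\leq1/4$, we have $-F''\asymp1$ and $|F'''|\leq C$.

Next, $g\geq c$ on $\{h>0\}$. Indeed, if $y_\alpha\leq1/2$, then $g\geq1/2$. Otherwise $h>0$ forces $e^{2x}<5$, while $g\geq e^{-x}/2$ always holds.

The integrand in~\eqref{eq:laplace} equals $e^{(D-1)F}/g$ on $\{h>0\}$. It is therefore at most $C\exp(-cD\min\{x^2,|x|\})$ everywhere, and at least $c\exp(-CDx^2)$ on $|x|\leq1/4$. At $x=z/\sqrt D$, with $z$ fixed, it equals $e^{-(1+2y_\alpha)z^2/2}+o(1)$, uniformly in $\alpha$. Since $\nu_D\sim\sqrt{D/(2\pi)}$, the remaining claims follow from these bounds and dominated convergence.
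\end{proof}

Differentiating the maximum in Lemma~\ref{lem:laplace}, at which $\cot^2\alpha\tan^2(\phi/2)=y_\alpha/(2+y_\alpha)$, gives
\begin{align}
\frac{d\log M(\alpha)}{d\log\tan\alpha}=y_\alpha\in[0,2\cos^2\alpha].\label{eq:dM}
\end{align}

\subsection{Proof of Proposition~\ref{prop:kernel}}

\emph{Part (a) and the first claim of (c).} The estimates of $KH$ follow from Lemma~\ref{lem:laplace} at $\alpha=\theta$ and from Lemma~\ref{lem:caps}(b),(c). Since $y\leq\cos\theta$, the point $\phi=\theta$ corresponds to a value $x_0$ with
\[
e^{2x_0}=\frac{(1+y)(2+y)}{2(1+\cos\theta)^2}\leq\frac{2+\cos\theta}{2+2\cos\theta}\leq1-\frac{\cos\theta}{4}.
\]
Hence $\sqrt D\,x_0\leq-\sqrt\Lambda/8$. By Lemma~\ref{lem:laplace}, $\|\widehat w\|_{L^2}^2\asymp H$ always, and $\|\widehat w\|_{L^2}^2\sim H$ as $\Lambda\to\infty$. Also,
\[
\sup\widehat w^2=w_\theta(\theta)^2\leq(M(\theta)/\sin\theta)^{D-1}\leq CQ^{D/2}.
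\]

\emph{Part (b).} For $u\leq1$, use the monotonicity of $\sin\alpha$ and $M(\alpha)$. For $1\leq u\leq K/2$, Lemma~\ref{lem:caps}(a) and~\eqref{eq:dM} give
\[
\big(M(\theta_u)/M(\theta)\big)^{D/2}\leq(\sin\theta_u/\sin\theta)^D\leq u.
\]
For $u>K/2$, note that $\theta_{K-u}=\pi-\theta_u$, and that this reflection changes neither $\sin\theta_u$ nor $w_{\theta_u}$. In each case the claim follows from Lemma~\ref{lem:laplace}.

\emph{The second claim of (c).} Fix $u$. Put $\chi=1/(1+y)$ and $\Delta=\log(\tan\theta_u/\tan\theta)$. Since $Dy=2\chi\Lambda$, Lemma~\ref{lem:caps}(c) gives $\Delta\to0$ and $Dy\Delta=2\chi\log u+o(1)$. For $\alpha$ between $\theta$ and $\theta_u$, we have $\cos\alpha\sim\cos\theta$, and so $y_\alpha\sim y$. Thus~\eqref{eq:Hasym} and~\eqref{eq:dM} yield
\[
\|w_{\theta_u}\|_{L^2}^2=(u^{2\chi}+o(1))H.
\]
Use the variable $x$ associated with $\alpha=\theta$. Then $(\log h)'(x)=-(1+o(1))y$ for $x=o(1)$. Hence, uniformly on $|x|\leq D^{-1/4}$,
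\[
\frac{w_{\theta_u}(\phi)}{w_\theta(\phi)}=\Big(\frac{h(x-\Delta)}{h(x)}\Big)^{(D-1)/2}=u^\chi+o(1).
\]
This window carries a fraction $1-o(1)$ of $H$, so $\E[w_{\theta_u}(\phi_1)w_\theta(\phi_1)]\geq(u^\chi-o(1))H$. Expanding the square gives $\|w_{\theta_u}-u^\chi w_\theta\|_{L^2}^2=o(H)$. \qed

\end{document}
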